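\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\proj}{\mathsf{P}}
\newcommand{\id}{\mathsf{I}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\ball}{\mathsf{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rcond}{\kappa_R}
\newcommand{\rgrad}{\operatorname{grad}}
\newcommand{\rhess}{\operatorname{Hess}}

\begin{document}
\title{A Short Analysis of First-Order\\ Sequential Quadratic Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  We give a half-page proof of the theorem of Bai and Mei that first-order
  Sequential Quadratic Programming (SQP) converges locally at a linear rate
  set by the condition number $\rcond$ of the Riemannian Hessian. Replacing
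  the objective by its Lagrangian leaves the iterates unchanged, and one
  Taylor expansion then yields the full contraction inequality for their
  potential. The argument covers all stepsizes below the stability threshold
  and, for $\rcond>1$, gives the rate $(1-1/\rcond)^k$ with no loss.
\end{abstract}

\section{Introduction}

We study the problem
\begin{equation}\label{eq:problem}
  \begin{aligned}
    \underset{x\in\R^n}{\text{minimize}} &\quad f(x),\\
    \text{subject to} &\quad x\in\cM=\{x:F(x)=0\},
  \end{aligned}
\end{equation}
with a smooth objective $f:\R^n\to\R$ and smooth constraints $F:\R^n\to\R^m$.

Riemannian gradient descent solves~\eqref{eq:problem} by moving along $\cM$,
and its local speed is determined by the condition number $\rcond$ of the
Riemannian Hessian at the solution $x_\star$. SQP enforces only a
linearization of the constraints, so its iterates generally leave $\cM$. Bai
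and Mei~\cite{BM18} showed that $\rcond$ governs the speed of first-order SQP
as well. Their proof extends the Riemannian Taylor expansion to points off the
manifold. Our purpose is to prove their theorem without that machinery.

\subsection{Contribution and related work}

Given a stepsize $\eta>0$, the algorithm is
\begin{equation}\label{eq:sqp}
  \begin{aligned}
    x_{k+1}=\underset{x}{\arg\min} &\quad
    \langle\nabla f(x_k),x-x_k\rangle+\frac1{2\eta}\|x-x_k\|^2\\
    \text{subject to} &\quad F(x_k)+\nabla F(x_k)(x-x_k)=0.
  \end{aligned}
\end{equation}
Let $a_k$ and $b_k$ be the lengths of the components of $x_k-x_\star$ tangent
and normal to $\cM$ at $x_\star$. The main theorem of~\cite{BM18} says that,
for suitable $\eta$ and $\sigma>0$, each step near $x_\star$ multiplies the
potential $a_k^2+\sigma b_k$ by at most $(1-1/(2\rcond))^2$. We contribute the
following.

\begin{enumerate}
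\item We prove this inequality directly (Theorem~\ref{thm:local}). What makes
  the original proof long is that a varying projection multiplies $\nabla f$,
  which need not vanish at $x_\star$, so the variation of the projection must
  be computed. The algorithm cannot distinguish $f$ from its Lagrangian, whose
  gradient does vanish at $x_\star$. After this substitution, every matrix in
  the iteration can be frozen at $x_\star$ with a quadratic error.
\item The resulting formula~\eqref{eq:linear} contains both the tangent and
  the normal estimate. It replaces the expansion off the
  manifold~\cite[Lemma~4.1]{BM18} with its five remainder terms, the two
  expansions derived from it~\cite[Corollary~4.2]{BM18}, the cited perturbation
  bounds for projections and pseudoinverses, the preliminary growth bound, and
  the transfer of estimates between the tangent spaces at $x_k$ and $x_\star$.
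\item The same proof allows any stable stepsize and any contraction factor
  above the optimal one. Summing a geometric series then gives the optimal
  rate for the distance (Corollary~\ref{cor:exact}).
\end{enumerate}
For completeness we also prove the global result of~\cite{BM18}, in a sharper
form (Theorem~\ref{thm:global}). That part follows their argument with one
standard addition.

\paragraph{Related work}
The potential $a^2+\sigma b$ is due to Bai and Mei, as is the plan of combining
a tangent and a normal estimate by choosing first $\sigma$ and then the radius.
Theirs is the only earlier proof of the potential inequality that we know.

The tools we use are classical. Iteration~\eqref{eq:sqp} is a form of
Pshenichnyi's linearization method, whose linear convergence has long been
studied~\cite{PD78,WP89}. The projected Hessian of the Lagrangian is central
both to Luenberger's analysis of gradient projection~\cite{Lue72} and to the
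local theory of SQP~\cite{BT95}. Freezing a matrix that multiplies a vanishing
residual is the usual way to linearize a Newton-like
iteration~\cite[Chapter~10]{OR70}. We therefore claim no novelty for the linear
part of~\eqref{eq:linear} or for the value of the asymptotic rate.

The classical route continues by finding the spectrum of the nonsymmetric
Jacobian of the iteration and applying Ostrowski's theorem~\cite{OR70}, which
rests on the construction of an adapted norm. This bounds the distance to
$x_\star$, but it does not give the potential inequality, because a normal
error of size $o(\|x_k-x_\star\|)$ can be far larger than $a_k^2$. We keep the
quadratic remainder, and a single scalar inequality takes the place of that
spectral argument and gives both conclusions.

Among recent works, Goyens and Feppon~\cite{GF26} identify SQP as a Riemannian
landing method. Local linear rates have been obtained through merit functions
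for the landing algorithm under orthogonality constraints~\cite{SCGS24} and for
gradient descent on Fletcher's augmented Lagrangian~\cite{CGR26}; these are
different iterations from~\eqref{eq:sqp}. None of the works cited here is
needed in our proofs.

\paragraph{Paper organization}
Section~\ref{sec:prelim} fixes the setting and Section~\ref{sec:main} states
the results. The local theorem is proved in Section~\ref{sec:proof-local} and
the global one, independently, in Section~\ref{sec:proof-global}.
Section~\ref{sec:example} shows that the local rate is attained.

\subsection{Notation}
The symbol $\|\cdot\|$ stands for the Euclidean norm or the induced operator
norm, $\ball(x,r)$ is a closed ball, and $[k]=\{1,\dots,k\}$. The Jacobian
$\nabla F(x)$ has size $m\times n$. If $A$ has full row rank, then
$A^\dagger=A^\sT(AA^\sT)^{-1}$, and $\|A^\dagger\|$ is the reciprocal of the
least singular value $\sigma_{\min}(A)$.

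\section{Preliminaries}\label{sec:prelim}

\subsection{Assumptions}
Fix a local minimizer $x_\star$ of~\eqref{eq:problem}. The three assumptions
below are implied by Assumptions~1--3 of~\cite{BM18}.

\begin{assumption}[Smoothness]\label{ass:smooth}
  Near $x_\star$, both $f$ and $F$ are $C^2$ with Lipschitz second derivatives.
\end{assumption}

\begin{assumption}[Constraint qualification]\label{ass:cq}
  The matrix $\nabla F(x_\star)$ has rank $m$.
\end{assumption}

Wherever $\nabla F(x)$ has rank $m$, put
\[
  \proj_x^\perp=\nabla F(x)^\dagger\nabla F(x),\qquad
  \proj_x=\id-\proj_x^\perp,\qquad
  \rgrad f(x)=\proj_x\nabla f(x).
\]
Thus $\proj_x$ is the orthogonal projection onto $\ker\nabla F(x)$, and
$\proj_x\nabla F(x)^\sT=0$. The entries of $\nabla F(x)^\dagger$ and $\proj_x$
are rational functions of those of $\nabla F(x)$, with nonzero denominator
$\det(\nabla F(x)\nabla F(x)^\sT)$, so they are $C^1$ near $x_\star$. We
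abbreviate $J=\nabla F(x_\star)$, $\proj=\proj_{x_\star}$ and
$\proj^\perp=\proj_{x_\star}^\perp$.

By the Lagrange multiplier rule, $\nabla f(x_\star)=J^\sT\mu$ for some
$\mu\in\R^m$, and necessarily $\mu=(J^\dagger)^\sT\nabla f(x_\star)$. Define
\begin{equation}\label{eq:lagrangian}
  L(x)=f(x)-\langle\mu,F(x)\rangle,\qquad
  W=\nabla^2L(x_\star),\qquad H=\proj W\proj.
\end{equation}
Written out,
$H=\proj\nabla^2f(x_\star)\proj-\sum_i\mu_i\proj\nabla^2F_i(x_\star)\proj$,
which is the formula defining the Riemannian Hessian $\rhess f(x_\star)$
in~\cite{BM18}.

\begin{assumption}[Nondegeneracy]\label{ass:hess}
  The extreme eigenvalues of $H$ on the tangent space $\ker J$ satisfy
  $0<\lambda_{\min}\le\lambda_{\max}$. Their ratio is denoted by
  $\rcond=\lambda_{\max}/\lambda_{\min}$.
\end{assumption}

\subsection{The SQP step in closed form}
Write $x_+=x+d$ for the successor of $x$ under~\eqref{eq:sqp}. The optimality
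conditions of the subproblem are $\proj_x(d+\eta\nabla f(x))=0$ and
$\nabla F(x)d=-F(x)$. They determine $\proj_xd$ and $\proj_x^\perp d$
respectively, and adding the two gives
\begin{equation}\label{eq:step}
  x_+=x-\eta\,\proj_x\nabla f(x)-\nabla F(x)^\dagger F(x).
\end{equation}

\section{Main results}\label{sec:main}

\subsection{Local convergence}
For $0<\eta<2/\lambda_{\max}$, the norm of the symmetric operator $\id-\eta H$
on $\ker J$ is
\[
  q=\max\{|1-\eta\lambda_{\min}|,\ |1-\eta\lambda_{\max}|\}<1.
\]

\begin{theorem}[Local linear convergence]\label{thm:local}
  Suppose that Assumptions~\ref{ass:smooth}--\ref{ass:hess} hold, and let
  $0<\eta<2/\lambda_{\max}$ and $q<\rho<1$. There are $\eps,\sigma>0$ such
  that, for every $x_0\in\ball(x_\star,\eps)$, the iterates~\eqref{eq:sqp} are
  well defined and the quantities
  \[
    a_k=\|\proj(x_k-x_\star)\|,\qquad b_k=\|\proj^\perp(x_k-x_\star)\|
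  \]
  satisfy, for all $k\ge0$,
  \[
    a_{k+1}^2+\sigma b_{k+1}\le\rho^2(a_k^2+\sigma b_k),\qquad
    \|x_k-x_\star\|^2\le\rho^{2k}(a_0^2+\sigma b_0).
  \]
\end{theorem}

\noindent{\bf Remark}
For $\eta=1/\lambda_{\max}$ we have $q=1-1/\rcond$, so we may take
$\rho=1-1/(2\rcond)$. This choice gives both assertions
of~\cite[Theorem~1]{BM18}.

\begin{corollary}[Exact rate]\label{cor:exact}
  In the setting of Theorem~\ref{thm:local}, if $q>0$ and $x_0$ is close
  enough to $x_\star$, then $\|x_k-x_\star\|=O(q^k)$. In particular, the rate
  is $(1-1/\rcond)^k$ when $\eta=1/\lambda_{\max}$ and $\rcond>1$.
\end{corollary}

\subsection{Global convergence}
Put $\cM_\eps=\{x:\|F(x)\|\le\eps\}$.

\begin{assumption}[Global bounds]\label{ass:global}
  There are positive constants $\beta_f,\beta_F,G_f,\gamma_F,\eps_0$ and a real
  number $\underline f$ with the following properties. On $\R^n$, $\nabla f$ is
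  $\beta_f$-Lipschitz and $\nabla F$ is $\beta_F$-Lipschitz. On $\cM_{\eps_0}$,
  we have $\|\nabla f\|\le G_f$, $f\ge\underline f$ and
  $\sigma_{\min}(\nabla F)\ge\gamma_F$.
\end{assumption}

\begin{theorem}\label{thm:global}
  Under Assumption~\ref{ass:global}, there are $K_1,K_2,\eps_\star>0$ with the
  following property. If $0<\eps\le\eps_\star$, $x_0\in\cM_\eps$ and
  $\eta=\sqrt{\eps/K_1}$, then all iterates lie in $\cM_\eps$, and for every
  $k\ge1$,
  \[
    \min_{i\in[k]}\|\rgrad f(x_i)\|^2\le
    K_2\Big\{\frac{f(x_0)-\underline f}{k\sqrt\eps}+\frac{\sqrt\eps}{k}\Big\}.
  \]
\end{theorem}

\noindent{\bf Remark}
This implies~\cite[Theorem~2]{BM18}, where the last term is $\sqrt\eps$.
Holding $\eps$ fixed gives the rate $k^{-1/2}$ for the gradient norm in place
of $k^{-1/4}$. That order is already known for closely related SQP and landing
methods~\cite{COR21,STMM23}.

\section{Proof of Theorem~\ref{thm:local}}\label{sec:proof-local}

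Translate so that $x_\star=0$. In Steps 1 and 2, $O(\cdot)$ refers to $x\to0$.

\paragraph{Step 1: Pass to the Lagrangian and expand.}
Since $\proj_x\nabla F(x)^\sT=0$, we may replace $f$ by $L$
in~\eqref{eq:step}:
\[
  x_+=x-\eta\,\proj_x\nabla L(x)-\nabla F(x)^\dagger F(x).
\]
Both $\nabla L$ and $F$ vanish at $0$ and have Lipschitz derivatives, so
$\nabla L(x)=Wx+O(\|x\|^2)$ and $F(x)=Jx+O(\|x\|^2)$. The matrices multiplying
them are $C^1$, hence equal to $\proj+O(\|x\|)$ and $J^\dagger+O(\|x\|)$. As
$\id-J^\dagger J=\proj$, we obtain
\begin{equation}\label{eq:linear}
  x_+=\proj(\id-\eta W)x+O(\|x\|^2).
\end{equation}

\paragraph{Step 2: Contract the potential.}
Let $a=\|\proj x\|$ and $b=\|\proj^\perp x\|$, and define $a_+,b_+$ likewise
from $x_+$. The linear term in~\eqref{eq:linear} is a tangent vector, equal to
$(\id-\eta H)\proj x-\eta\proj W\proj^\perp x$. So there is a constant $C>0$
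such that, for all small $x$,
\begin{equation}\label{eq:ab}
  a_+\le qa+C(b+\|x\|^2),\qquad b_+\le C\|x\|^2.
\end{equation}
Fix $\sigma>0$ with $q^2+\sigma C<\rho^2$, and put $V(x)=a^2+\sigma b$. Then
\begin{equation}\label{eq:compare}
  b\le V(x)/\sigma,\qquad\text{and}\qquad
  \|x\|^2=a^2+b^2\le V(x)\quad\text{whenever } b\le\sigma.
\end{equation}
Square the first bound in~\eqref{eq:ab} and add $\sigma$ times the second.
Using $a,b\le\|x\|$ and then~\eqref{eq:compare}, we get
\[
  V(x_+)\le(q^2+\sigma C)a^2+O(\|x\|)\,(b+\|x\|^2)
  \le\big(q^2+\sigma C+O(\|x\|)\big)V(x).
\]
Hence, for some $r\in(0,\sigma]$, the step is defined and
$V(x_+)\le\rho^2V(x)$ on $\ball(0,r)$.

\paragraph{Step 3: Iterate.}
If $V(x)\le r^2$, then $b\le r^2/\sigma\le\sigma$, so $\|x\|^2\le V(x)\le r^2$
by~\eqref{eq:compare} and Step~2 applies. The set $\{V\le r^2\}$ is therefore
mapped into itself. It contains a ball $\ball(0,\eps)$, because $V$ is
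continuous and $V(0)=0$. For $x_0$ in this ball, $V(x_{k+1})\le\rho^2V(x_k)$
and $\|x_k\|^2\le V(x_k)\le\rho^{2k}V(x_0)$ for all $k$. \qed

\begin{proof}[Proof of Corollary~\ref{cor:exact}]
  Run the proof above with $q<\rho<\sqrt q$. Both $b_k$ and $\|x_k\|^2$ are
  $O(\rho^{2k})$, so~\eqref{eq:ab} gives
  $a_{k+1}/q^{k+1}\le a_k/q^k+O((\rho^2/q)^k)$. The errors are summable, whence
  $a_k=O(q^k)$. Also $b_k=O(\rho^{2k})=O(q^k)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:global}}\label{sec:proof-global}

We derive the two Taylor estimates of~\cite[Section~5]{BM18}, but keep the
gradient term in the first, so that they combine into descent of an exact
penalty function in the manner of Han~\cite{Han77}.

Set $K_1=\beta_FG_f^2$ and $K=G_f/\gamma_F+\beta_f/(2\beta_F)$. Choose a
positive $\eps_\star\le\min\{\eps_0,\gamma_F^2/\beta_F\}$ small enough that
$\eta(\beta_f+2K\beta_F)\le1$ whenever $\eps\le\eps_\star$. For
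$x\in\cM_\eps$, write $g=\|\rgrad f(x)\|\le G_f$, $c=\|F(x)\|\le\eps$ and
$d=x_+-x$. The two parts of the step~\eqref{eq:step} are orthogonal, so
\[
  \|d\|^2\le\eta^2g^2+c^2/\gamma_F^2\le\eta^2g^2+c/\beta_F.
\]
Moreover $F(x)+\nabla F(x)d=0$ and
$\langle\nabla f(x),d\rangle\le-\eta g^2+G_fc/\gamma_F$. Taylor's theorem now
gives
\begin{align*}
  \|F(x_+)\|&\le\tfrac12\beta_F\eta^2g^2+\tfrac12c,\\
  f(x_+)&\le f(x)-\eta g^2+\tfrac12\beta_f\eta^2g^2+Kc.
\end{align*}
The first right-hand side is at most $\eps$, so the iterates remain in
$\cM_\eps$. Adding $2K$ times the first inequality to the second shows that
$\phi=f+2K\|F\|$ satisfies $\phi(x_+)\le\phi(x)-\eta g^2/2$. Since
$\phi\ge\underline f$ on $\cM_\eps$, summation yields
\[
  k\min_{i\in[k]}\|\rgrad f(x_i)\|^2\le\sum_{i\ge0}\|\rgrad f(x_i)\|^2
  \le\frac2\eta\big(f(x_0)-\underline f+2K\eps\big).
\]
This is the claim with $K_2=2\sqrt{K_1}\max\{1,2K\}$. \qed

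\section{Example}\label{sec:example}

A problem in two variables shows that both linear terms in~\eqref{eq:ab} are
needed. Take $f(s,t)=\frac12(s+Mt)^2$ and $F(s,t)=t$, with $M>0$. Here
$x_\star=0$, $\lambda_{\min}=\lambda_{\max}=1$ and $q=|1-\eta|$, and the step is
\[
  (s,t)\longmapsto\big((1-\eta)s-\eta Mt,\ 0\big).
\]
From $(s,0)$ the distance after $k$ steps is exactly $q^k|s|$, so the rate in
Corollary~\ref{cor:exact} cannot be improved in general. From $(0,t)$ the first
step multiplies the distance by $\eta M$, which can be arbitrarily large. Thus
the Euclidean distance cannot serve as the potential in
Theorem~\ref{thm:local}.

\section{Conclusion}
Written in terms of the Lagrangian, a first-order SQP step is a linear map into
the tangent space at the solution plus a quadratic error. The local convergence
theorem of Bai and Mei follows from this fact and one scalar inequality. Like
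their statement, ours leaves the radius of convergence unquantified. Finding
its sharp dependence on $\rcond$ and on the curvature of the constraints is a
natural next question.

\end{document}
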